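# An axiomatic characterization of the robustified dynamic Orlicz risk for Poisson-driven losses without assuming time consistency

Claude

*Autonomous unpublished manuscript*

**Abstract** The robustified dynamic Orlicz risk evaluates jump-driven losses under risk and model uncertainty. It combines a backward recursion, an adversarial distortion of the jump intensity, and a divergence penalty that acts as an added discount rate. We derive these features from static axioms. We consider finite-valued indices of simple losses driven by a Poisson random measure over a finite horizon, where each shock changes the loss by a bounded factor. An index is assumed to be normalized, monotone, continuous from below, multiplicative over disjoint sources of shocks, and invariant under affine clock changes and non-anticipating relabellings of shocks. We prove that these indices are exactly the geometric mixtures of dynamic Orlicz risks with possibly nonconvex Young functions. The mixing measure is unique, and it is a point mass exactly when the index is time consistent. If the index is also subadditive, then it is a robustified dynamic Orlicz risk for some divergence, so time consistency becomes a conclusion. Finally, we determine how far risk aversion and uncertainty aversion can be separated within this class.

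## 1. Introduction
### 1.1 Problem background

A decision-maker (DM) who manages an ecosystem faces sudden shocks whose statistics are poorly known. Yoshioka et al. [1] proposed the robustified dynamic Orlicz risk as a unified treatment of this risk and uncertainty. They iterated the robust Orlicz premium of Bellini et al. [2] over short time steps and formally obtained a Hamilton–Jacobi–Bellman (HJB) equation. In that equation an adversary distorts the jump intensity and pays through a higher discount rate. The approach has been extended to other systems and other Young functions [3–4]. Related nonlinear jump terms occur in recursive utility theory [5–6] and in robust asset pricing [7].

The construction leaves open whether this criterion is one convenient model among many or is forced by natural requirements. Two lines of axiomatic work bear on the question.

The first line assumes law invariance. Aubrun and Nechita [8] showed that the law-invariant norms that are multiplicative over independent variables are the $L^p$ norms. Mu et al. [9], strengthening Goovaerts et al. [10], showed that monotone additive statistics are mixtures of entropic certainty equivalents. Law invariance and time consistency also lead to the entropic family [11]. Static Orlicz premia have their own law-invariant characterization [12]. These results do not reach the criterion of [1], which takes account of how information arrives.

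The second line assumes time consistency. Under additional conditions, it yields representations by backward stochastic differential equations [13–15]. In discrete time, Beiglböck et al. [16] replaced law invariance by adapted law invariance. They identified the resulting time-consistent risk measures with recursions of law-invariant one-step risk measures. In this line the recursive structure is a hypothesis.

### 1.2 Objectives and contributions

We classify multiplicative indices of Poisson-driven losses while assuming neither law invariance nor time consistency. Under Assumption 1 below, we obtain two main results for simple losses.

- **Theorem 1.** Every index is a unique geometric mixture of dynamic Orlicz risks. This is a dynamic counterpart of [9], in which an arbitrary monotone function replaces the single risk parameter.
- **Theorem 2.** Every subadditive index is a single robustified dynamic Orlicz risk. This is a dynamic counterpart of [8]. The recursion, the adversary and the uncertainty-dependent discount of [1] all follow from the axioms.

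Both results extend to measurable losses under a stronger continuity condition (Proposition 3).

The main difficulty is to extract conditional information from an index that is only evaluated ex ante. We work with an ordered group of losses, in the spirit of Strassen [17] and Fritz [18]. For an extreme index, averaging over clock changes shows that many independent copies of a centered Poisson count are negligible in any earlier context. A cyclic lottery then transfers this property to a single copy. The lottery adapts the catalyst construction of Duan et al. [19]. An additional argument is needed because a Poisson lottery may produce no shock at all.

Section 2 introduces the losses, the axioms and the dynamic Orlicz risk. Section 3 states the classification, and Section 4 applies it to the criterion of [1]. Section 5 concludes. All proofs are in Appendix A.

## 2. Mathematical model
### 2.1 Shocks and losses

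A shock is a point $x=(s,y)\in\mathbb R\times[0,\infty)$ with time $s$ and mark $y$. Let $\nu$ be Lebesgue measure. A *box* is a nonempty bounded set $B=(a,b]\times J$ with $J=[c,d)$. Let $\Omega$ be the set of configurations $\omega$ that have finitely many points in each box and no two points at the same time. We write $N(B)$ for the number of points in $B$, and $\mathbb P$ for the Poisson law with intensity $\nu$. Marks are only labels: a hazard of rate $\lambda$ may be assigned any mark interval of length $\lambda$.

For a bounded predictable field $\phi\ge0$ on $B$, define

$$\frac{\mathrm d\mathbb P_\phi}{\mathrm d\mathbb P}=\exp\Big(\int_B(1-\phi)\,\mathrm d\nu\Big)\prod_{x\in\omega\cap B}\phi(x).\tag{1}$$

Under $\mathbb P_\phi$, shocks in $B$ have intensity $\phi\,\mathrm d\nu$. The corresponding expectation is $\mathbb E_\phi$.

***Definition 1*** *A Borel function $X:\Omega\to\mathbb R$ is admissible, with box $B$ and bound $C$, if it depends only on the points $x_1,\dots,x_n$ of $\omega\cap B$, listed in time order, and*

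$$|X(\emptyset)|\le C,\qquad |X(x_1,\dots,x_n)-X(x_1,\dots,x_{n-1})|\le C.\tag{2}$$

*It is simple if, for some finite product grid on $B$, it depends only on the sequence of cells containing $x_1,\dots,x_n$.*

We call $X$ a log-loss and $Y=e^X$ a loss, and use the same adjectives for both. Simple log-losses form a vector space $\mathcal S$, and simple losses form a convex cone. A box can always be enlarged, and $|X|\le C(1+N(B))$.

An event is simple if its indicator is simple. A log-loss or event *lives on* a time interval if it has a box within that interval; constants live on every interval. It is *known at* $t$ if it lives on $(-\infty,t]$. We write $\mathcal S_t$ for the simple log-losses living on $(t,\infty)$. A sequence is *uniform* if its members have a common box and a common bound.

### 2.2 Risk indices

An *interval exchange* is a bijection $\pi$ of $[0,\infty)$ that translates each of finitely many intervals $[c,d)$ and fixes all other marks. A *relabelling* $\Theta=(t,A,\pi)$ consists of a time $t$, a simple event $A$ known at $t$, and an interval exchange. On $A$, it applies $\pi$ to the marks of all shocks after $t$. Outside $A$, it does nothing.

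A *clock change* acts on shocks by $(s,y)\mapsto(\alpha s+\beta,\,y/\alpha)$ with $\alpha>0$. It expresses the same hazards with another origin and unit of time. Both types of map preserve $\mathbb P$ and the order in which information arrives.

An *index* is a map $R$ from simple losses to $(0,\infty)$.

***Assumption 1***

1. *$R(c)=c$ for constants $c>0$, and $R(Y)\le R(Y')$ if $Y\le Y'$.*
2. *$R(YY')=R(Y)R(Y')$ if $Y$ and $Y'$ have boxes with disjoint mark intervals.*
3. *$R$ is invariant under relabellings and clock changes.*
4. *$R(Y_n)\to R(Y)$ if a uniform sequence of simple losses $Y_n$ increases pointwise to a simple loss $Y$.*

Item 2 says that unrelated stressors with multiplicative effects can be assessed separately. Item 3 is weaker than law invariance.

We usually work with $I(X)=\ln R(e^X)$. The index is *time consistent* if

$$I\Big(Z+\sum_i1_{A_i}X_i\Big)=I\Big(Z+\sum_i1_{A_i}I(X_i)\Big)\tag{3}$$

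whenever $Z\in\mathcal S$ and the finite simple partition $(A_i)$ are known at $t$, and $X_i\in\mathcal S_t$. It is *subadditive* if $R(Y+Y')\le R(Y)+R(Y')$ for all simple losses.

### 2.3 Dynamic Orlicz risk

Let $k:\mathbb R\to\mathbb R$ be nondecreasing and locally Lipschitz, and let $X$ be admissible with box $B=(a,b]\times J$. For $a\le t\le b$ and configurations $\omega\subset(a,t]\times J$, consider the path-dependent HJB equation

$$v(t,\omega)=X(\omega)+\int_t^b\!\!\int_J k\big(v(s,\omega\cup\{(s,y)\})-v(s,\omega)\big)\,\mathrm dy\,\mathrm ds.\tag{4}$$

Set $\rho_k^B(X)=v(a,\emptyset)$.

Let $\mathcal L$ be the set of nondecreasing, left-continuous functions $\ell:\mathbb R\to\mathbb R$ with $\ell(0)=0$. It carries the $\sigma$-field generated by evaluations. For $\ell\in\mathcal L$, define

$$\ell_\varepsilon(z)=\int_0^1\ell(z-\varepsilon u)\,\mathrm du,\qquad \rho_\ell(X)=\sup_{\varepsilon>0}\rho^B_{\ell_\varepsilon}(X).\tag{5}$$

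The *dynamic Orlicz risk* with Young function $\Phi(r)=1+\ell(\ln r)$ is $R_\Phi(Y)=\exp\rho_\ell(\ln Y)$. As in [12], $\Phi$ need not be convex.

For locally Lipschitz $\ell$, the function $\Psi=e^v$ satisfies

$$\partial_t\Psi+\Psi\int_J\big(\Phi(\Psi^y/\Psi)-1\big)\,\mathrm dy=0,\tag{6}$$

where $\Psi^y$ is the value just after a shock with mark $y$. When $\Phi'(1)=1$, this is the formal limit of the Orlicz recursion $\mathbb E_t\Phi(\Psi_{t+h}/\Psi_t)=1$, which explains the name. Our definition is (4)–(5).

**Proposition 1** *Equation (4) has a unique Borel solution with $v-X$ bounded. For $\ell\in\mathcal L$, the value $\rho_\ell(X)$ is finite, independent of $B$, and measurable in $\ell$. It equals $\rho_\ell^B(X)$ when $\ell$ is locally Lipschitz, and $\rho_\ell(zN(B))=\ell(z)\nu(B)$. The index $R_\Phi$ satisfies Assumption 1 and is time consistent. Items 1 and 4 hold for all admissible losses.*

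## 3. Mathematical analysis
### 3.1 Exact solution and identification

A *mixing measure* is a probability measure $m$ on $\mathcal L$ such that

$$\int|\ell(z)|\,m(\mathrm d\ell)<\infty\quad\text{for every }z\in\mathbb R.\tag{7}$$

Write $I_m=\int\rho_\ell\,m(\mathrm d\ell)$.

Let $\eta\in C_c^1(\mathbb R)$ be nonnegative with $\Lambda=\int\eta>0$. Choose a bounded, nondecreasing, left-continuous function $\zeta$ on $[0,\Lambda)$ that maps Lebesgue measure to $\eta(z)\,\mathrm dz$. For $B=(0,\tau]\times[0,\Lambda)$, put

$$X^\tau_s=\int_B\zeta(y)\,\mathrm dN+s\,1_{\{N(B)=0\}}.$$

**Proposition 2** *For every mixing measure,*

$$\frac{\mathrm d}{\mathrm ds}I_m(X_s^\tau)\Big|_{s=0}=\int\exp\Big(-\tau\int\eta(z)\,\mathrm d\ell(z)\Big)\,m(\mathrm d\ell).\tag{8}$$

*The restriction of $I_m$ to $\mathcal S$ determines $m$. It is time consistent if and only if $m$ is a point mass.*

Thus the weight that the DM gives to the shock-free scenario is the Laplace functional of the mixing measure.

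### 3.2 Representation of all indices

**Theorem 1** *An index $R$ satisfies Assumption 1 if and only if there is a mixing measure $m$ such that*

$$R(Y)=\exp\int\rho_\ell(\ln Y)\,m(\mathrm d\ell)\tag{9}$$

*for all simple losses $Y$. The measure $m$ is unique. Such an index is time consistent if and only if it is a single dynamic Orlicz risk.*

### 3.3 Subadditive indices

A *divergence* is a convex, lower semicontinuous function $D:[0,\infty)\to[0,\infty]$ with $\min D=0$ and $D(\phi)/\phi\to\infty$ as $\phi\to\infty$.

**Theorem 2** *For an index $R$, the following are equivalent.*

*(a) $R$ satisfies Assumption 1 and is subadditive.*

*(b) $R=R_\Phi$ for a convex nondecreasing $\Phi:(0,\infty)\to\mathbb R$ with $\Phi(1)=1$.*

*(c) There is a divergence $D$ such that, for every simple loss $Y$ with box $B$,*

$$R(Y)=\sup_\phi\ \mathbb E_\phi\Big[\exp\Big(-\int_BD(\phi)\,\mathrm d\nu\Big)Y\Big],\tag{10}$$

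*where $\phi$ ranges over bounded nonnegative predictable fields.*

*In this case $R$ is time consistent, and for any box with $\nu(B)=1$,*

$$\Phi(r)-1=\ln R\big(r^{N(B)}\big)=\max_{\phi\ge0}\{\phi(r-1)-D(\phi)\}.\tag{11}$$

*One can choose $D$ with $D(1)=0$ if and only if $R(Y)\ge\mathbb E[Y]$ for all simple losses.*

***Remark 1*** History-dependent relabellings cannot be omitted from either theorem. For independent Poisson configurations $\omega_1,\omega_2$, consider

$$R(Y)=\mathbb E_{\omega_1}\Big[\big(\mathbb E_{\omega_2}[Y(\omega_1\cup\omega_2)^2]\big)^{1/2}\Big].$$

This index is subadditive and satisfies Assumption 1 with relabellings restricted to $A=\Omega$. Take $Y=2^{N(B)}$, and move $B$ to disjoint marks on the event that an earlier box is empty. Strict concavity of the square root shows that $R$ strictly increases. Hence $R$ is not of the form (9).

### 3.4 Extension to measurable losses

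**Proposition 3** *Suppose that $R$ is defined on all admissible losses, satisfies Assumption 1 on simple losses, and is continuous along every uniform pointwise convergent sequence of log-losses. Then (9) holds for all admissible losses. If $R$ is subadditive on simple losses, then so does (10).*

## 4. Application

The compound Poisson noise of [1] is obtained by using the marks $[0,\lambda_N)$ and letting the jump size be the $(y/\lambda_N)$-quantile of its distribution. Every bounded Borel function of the resulting trajectory over a finite horizon is an admissible log-loss. So is the logarithm of the linear population model in Section 3.1 of [1].

For $p\ge1$ and a divergence $D$, set

$$R_{p,D}(Y)=\Big(\sup_\phi\mathbb E_\phi\big[e^{-\int_BD(\phi)\,\mathrm d\nu}\,Y^p\big]\Big)^{1/p}.\tag{12}$$

The choice $D(\phi)=(\phi\ln\phi-\phi+1)/\psi$ gives the terminal-loss version of Eq. (35) in [1]. There, $p$ represents risk aversion and $\psi>0$ represents uncertainty aversion.

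**Proposition 4** *Let $R=R_\Phi$ be as in Theorem 2, and let $p\ge1$. Then $R=R_{p,D}$ for some divergence $D$ if and only if $r\mapsto\Phi(r^{1/p})$ is convex. If $p$ is such an exponent, then so is every $p'\in[1,p]$. For the Kullback–Leibler choice above,*

$$\Phi(r)=1+\frac{e^{\psi(r^p-1)}-1}{p\psi}.\tag{13}$$

*In that case $p$ is the largest possible exponent, and $\psi=(\Phi''(1)+1-p)/p$.*

Substituting (13) and $F=\Psi^p$ in (6) gives the nonlocal discount term in Eqs. (32) and (34) of [1].

Proposition 4 makes the separation of risk and uncertainty precise. If the divergence is unrestricted, risk aversion can always be reinterpreted as uncertainty aversion. If as much aversion as possible is attributed to risk, then both parameters of [1] are recovered from the index. The contrast between diffusions, where the two aversions merge, and jumps, where they can be distinguished, is known in parametric models [7,20].

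The classification also applies to committees. A weighted geometric mean of distinct dynamic Orlicz risks satisfies Assumption 1, but it is neither time consistent nor subadditive. Exactly one time-consistent index satisfying Assumption 1 agrees with it on all losses $r^{N(B)}$. That index is obtained by averaging the members' Young functions with the same weights.

## 5. Conclusions

Under Assumption 1, dynamic Orlicz risks are the building blocks of all indices of simple Poisson-driven losses. Either time consistency or subadditivity selects a single one. Subadditivity also forces the robust form with an uncertainty-dependent discount.

The classification concerns terminal losses and does not determine how running costs are aggregated. It treats all shocks as equally uncertain, whereas [1] leaves the intervention times undistorted. Finiteness on Poisson counts excludes the worst-case criterion. Extensions to Brownian noise and to several classes of shocks are not proved here.

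## Appendix A: Proofs

### *Proof of Proposition 1*

Suppose first that $k$ is globally Lipschitz. By (2), equation (4) is a fixed-point equation for $w=v-X$ in the space of bounded Borel functions. It is a contraction in the norm $\sup e^{-\beta(b-t)}|w|$ for large $\beta$.

Let $\omega_{<s}$ denote the points in $B$ before time $s$, and set

$$U(s,y)=v(s,\omega_{<s}\cup\{(s,y)\})-v(s,\omega_{<s}).$$

This field is bounded and predictable. Following $v$ along a path gives

$$X=\rho_k^B(X)+\int_BU\,\mathrm dN-\int_Bk(U)\,\mathrm d\nu.\tag{14}$$

For a second pair $(X',k')$, let $\gamma=(k(U)-k(U'))/(U-U')$, with $0/0=0$. Subtracting the two identities (14) gives

$$\rho_k^B(X)-\rho_{k'}^B(X')=\mathbb E_\gamma\Big[X-X'+\int_B(k-k')(U')\,\mathrm d\nu\Big].\tag{15}$$

Hence $\rho_k^B(X)$ is monotone in $X$ and in $k$.

Starting from $(t,\omega)$, compare $X$ with $X(\omega)\pm CN((t,b]\times J)$. This gives $|w|\le\nu(B)\max|k(\pm C)|$. The bound does not involve the Lipschitz constant, so truncation proves existence and uniqueness for locally Lipschitz $k$.

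Along a uniform sequence, the fields $\gamma$ have a common bound $L\ge1$. The densities (1) are then at most $e^{\nu(B)}L^{N(B)}$. By (15) and dominated convergence, $\rho_k^B$ is continuous along uniform pointwise convergent sequences. Formula (15) also gives continuity under locally uniform convergence of $k$.

Now let $k(0)=0$. Uniqueness in (4) yields the following properties.

- Enlarging the box does not change the value, since the added shocks have $U=0$.
- Solutions add for log-losses with disjoint mark intervals.
- If $v$ solves (4) for $X$, then $v(t,\Theta\omega)$ solves it for $X\circ\Theta$ on a sufficiently large box. Clock invariance follows by a change of variables.
- Both log-losses in (3) have the same solution at time $t$, which proves time consistency.

In general, $\rho_k^B=\rho^B_{k-k(0)}+k(0)\nu(B)$. Since $\ell_\varepsilon\uparrow\ell$ as $\varepsilon\downarrow0$, these properties pass to $\rho_\ell$. So does the identity $\rho_k^B(zN(B))=k(z)\nu(B)$, and therefore

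$$|\rho_\ell(X)|\le C+\nu(B)\big(\ell(C)-\ell(-C)\big).\tag{16}$$

A supremum of continuous monotone functionals is continuous from below. Continuity in $k$ gives measurability in $\ell$, and also the agreement of the two definitions for locally Lipschitz $\ell$. □

### *Proof of Proposition 2*

For $X_s^\tau$ and $\omega\ne\emptyset$, the solution of (4) is $v=\int\zeta\,\mathrm dN+(\tau-t)\int k\eta$. At the empty configuration, $v(t,\emptyset)=(\tau-t)\int k\eta+u(\tau-t)$, where

$$u'=F_k(u):=\int k(z)\big(\eta(z+u)-\eta(z)\big)\,\mathrm dz,\qquad u(0)=s.$$

The functions $F_{\ell_\varepsilon}$ converge locally uniformly to the $C^1$ function $F_\ell$. Hence the same formula, with $k=\ell$, gives $\rho_\ell(X_s^\tau)$.

We have $F_\ell(0)=0$ and $F_\ell'(0)=-\int\eta\,\mathrm d\ell$. The derivative of $\rho_\ell(X_s^\tau)$ at $s=0$ is therefore $\exp(-\tau\int\eta\,\mathrm d\ell)$. Its difference quotients lie in $[0,1]$, so dominated convergence proves (8).

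Lower step approximations of $\zeta$ express $X_s^\tau$ as the increasing limit of a uniform sequence in $\mathcal S$. Thus $I_m|_{\mathcal S}$ determines the right side of (8). This Laplace functional determines the law of the random Radon measure $\mathrm d\ell$ [21, Chapter 2], and hence determines $m$.

Suppose that $I_m$ is time consistent, and put $h_\tau(s)=I_m(X_s^\tau)-I_m(X_0^\tau)$. For step functions $\zeta$, identity (3) at time 1 gives $h_2=h_1\circ h_1$. The identity passes to the limit because these functions are 1-Lipschitz. Hence $h_2'(0)=h_1'(0)^2$.

By (8), $\exp(-\int\eta\,\mathrm d\ell)$ has zero variance for every $\eta$. Thus $m$ is a point mass. The converse is in Proposition 1. □

### *Preparation for Theorem 1*

Let $\mathcal K$ be the convex cone of maps $I:\mathcal S\to\mathbb R$ that are monotone, additive over disjoint mark intervals, and invariant under relabellings and clock changes. Neither normalization nor continuity is required. One member is $I_\emptyset(X)=X(\emptyset)$.

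Every $I\in\mathcal K$ satisfies $I(c)=cI(1)$. It is also additive over disjoint time intervals, since the later shocks can be relabelled. Additivity, monotonicity and clock invariance give

$$I(zN(B))=\ell^I(z)\,\nu(B)$$

for a nondecreasing function $\ell^I$ with $\ell^I(0)=0$. Consequently,

$$|I(X)|\le CI(1)+\nu(B)\big(\ell^I(C)-\ell^I(-C)\big).\tag{17}$$

Fix $t$. Let $\mathcal R_t$ be the group generated by the relabellings $(u,A,\pi)$ with $u\ge t$ and $A$ living on $(t,u]$. For $X,X'\in\mathcal S_t$, write $X\sqsubseteq X'$ if $X\circ\Theta\le X'$ for some $\Theta\in\mathcal R_t$.

Let $X\oplus X'$ be the sum of $X$ and a copy of $X'$ translated to disjoint marks. Up to relabelling, this operation is well defined, commutative and associative. It respects $\sqsubseteq$, because the added copy can be placed beyond all the marks involved in a given comparison.

Let $G_t$ consist of formal differences $[P]-[Q]$ with $P,Q\in\mathcal S_t$, added by means of $\oplus$. Order them by

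$$[P]-[Q]\preceq[P']-[Q']\iff P\oplus Q'\oplus K\sqsubseteq P'\oplus Q\oplus K\ \text{ for some }K\in\mathcal S_t.$$

After identifying elements that dominate each other, $G_t$ is an ordered abelian group. Here $n[X]$ represents $n$ independent copies of $X$, and $-[X]$ is a formal negative. We identify constants with their classes.

Each $I\in\mathcal K$ induces a monotone homomorphism $G_t\to\mathbb R$. For $s\le t$ there is a natural monotone homomorphism $G_t\to G_s$, which we suppress in the notation. Given $I$, define

$$q_t(g)=\inf\{I(W):W\in G_t,\ W\succeq0,\ W\succeq g\}.\tag{18}$$

This is finite, because $[P]-[Q]\preceq[C(1+N(B))]-[-C(1+N(B))]$ for suitable $B$ and $C$. It is nonnegative and subadditive. It equals $0$ when $g\preceq0$, and $I(g)$ when $g\succeq0$.

**Lemma 1** *Let $s<t$. Let $Z\in\mathcal S$ and the simple partition $A_1,\dots,A_r$ live on $(s,t]$. The map $(X_i)\mapsto[Z+\sum_i1_{A_i}X_i]$ on $\mathcal S_t^r$ extends to a monotone map $T:G_t^r\to G_s$ with*

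$$T(g_1+g,\dots,g_r+g)=T(g_1,\dots,g_r)+g.$$

*For every $I\in\mathcal K$,*

$$I\big(T(g_1,\dots,g_r)\big)-I\big(T(g_1',\dots,g_r')\big)\le\sum_iq_t(g_i-g_i').\tag{19}$$

*Proof.* Write $T_0(X_1,\dots,X_r)=Z+\sum_i1_{A_i}X_i$. Suppose $X_i\circ\Theta\le X_i'$ with $\Theta\in\mathcal R_t$. Intersect the event in each factor of $\Theta$ with $A_i$. The resulting element of $\mathcal R_s$ acts as $\Theta$ on $A_i$, acts trivially elsewhere, and preserves $Z$ and the partition. Thus $T_0$ is monotone for $\sqsubseteq$.

Using one common copy of $K$ on unused marks shows that $T_0(X_1\oplus K,\dots,X_r\oplus K)$ is equivalent to $T_0(X_1,\dots,X_r)\oplus K$.

Write $g_i=[P_i]-[Q]$ with a common $Q$, and set $T(g_1,\dots,g_r)=[T_0(P_1,\dots,P_r)]-[Q]$. If $g_i\preceq[P_i']-[Q']$ for all $i$, then a common $K$ witnesses these inequalities. The two properties above give

$$T_0(P_1,\dots,P_r)\oplus Q'\oplus K\sqsubseteq T_0(P_1',\dots,P_r')\oplus Q\oplus K.$$

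Hence $T$ is well defined and monotone, and it commutes with common translations.

Finally, let $W_i\succeq0$ and $W_i\succeq g_i-g_i'$. Then $T(g_1,\dots,g_r)\preceq T(g_1',\dots,g_r')+\sum_iW_i$, which proves (19). □

In the next two lemmas, $I$ spans an extreme ray of $\mathcal K$ and $I(1)=1$. For a box $B$ after time $t$, any $z\in\mathbb R$, and either sign, put

$$g=\pm\big([zN(B)]-\ell^I(z)\nu(B)\big)\in G_t.\tag{20}$$

**Lemma 2** *We have $q_t(ng)/n\to0$ as $n\to\infty$.*

*Proof.* The function $\bar q(h)=\lim_nq_t(nh)/n$ extends to a sublinear function on the rational vector space $G_t\otimes\mathbb Q$. The Hahn–Banach theorem gives an additive map $I':G_t\to\mathbb R$ with $I'\le\bar q\le q_t$ and $I'(g)=\bar q(g)$. For $h\succeq0$, it follows that $0\le I'(h)\le I(h)$. Thus both $I'$ and $I-I'$ are monotone.

The class $[zN(B')]$ is additive under subdivision of the box $B'$ and invariant under translation of marks. Therefore

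$$I'\big([zN((a,b]\times J)]\big)=|J|\,\big(f(b)-f(a)\big)$$

for a Lipschitz function $f$ on $[t,\infty)$.

Fix $u>t$ at which $f$ is differentiable. For a clock change $\sigma$, write $\sigma X=X\circ\sigma^{-1}$. Put $\sigma_n(s,y)=(u+s/n,\,ny)$, and define

$$I_1(X)=\lim_nI'([\sigma_nX]),\qquad X\in\mathcal S,$$

where the limit is taken along a fixed free ultrafilter. The terms are defined for large $n$ and are bounded by the right side of (17).

The conjugate by $\sigma_n$ of any fixed relabelling belongs to $\mathcal R_t$ for large $n$. Hence $I_1$ and $I-I_1$ are monotone, additive and invariant under relabellings. Moreover, $I_1(1)=I'(1)$, and $I_1(zN(B'))=f'(u)\nu(B')$ for every box $B'$.

The group of clock changes is solvable, so it has a right-invariant mean on all bounded functions. Let $I_2(X)$ be the mean of $\sigma\mapsto I_1(\sigma X)$, which is bounded by (17). Then $I_2$ and $I-I_2$ belong to $\mathcal K$. Extremality gives $I_2=I'(1)I$.

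Evaluating this identity on $zN(B')$ gives $f'(u)=I'(1)\ell^I(z)$. This holds for almost every $u>t$. Hence $\bar q(g)=I'(g)=0$. □

**Lemma 3** *We have $q_t(g)=0$.*

*Proof.* Put $c=|\ell^I(z)|\nu(B)$ and $h=\operatorname{sign}(z)[zN(B)]$. Then $h\succeq0$, $I(h)=c$, and $g=\pm(h-c)$. Hence one of the elements $w\in\{c,\,c+g\}$ satisfies

$$w\succeq0,\qquad w\succeq g,\qquad I(w)=c.$$

In particular $q_t(g)\le c$, so we may assume $c>0$. The same bound shows that a thin initial time slice of $B$ contributes arbitrarily little. We may therefore assume that $B$ lies after some $t'>t$. Fix $\varepsilon>0$ and a large integer $n$.

*Step 1: a cheap bound for all multiples of $g$.* By Lemma 2 at time $t'$, there are an integer $n_0$ and an element $W_0\in G_{t'}$ with $W_0\succeq0$, $W_0\succeq\pm n_0g$ and $I(W_0)\le\varepsilon n_0$. Choose any $W_1\in G_{t'}$ dominating $0$ and $\pm g$. Then $W=\lfloor n/n_0\rfloor W_0+n_0W_1$ satisfies

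$$W\succeq jg\quad(|j|\le n),\qquad I(W)\le\varepsilon n+n_0I(W_1).\tag{21}$$

*Step 2: making the shock-free event cheap.* Since $c>0$, we have $I\ne I_\emptyset$. By extremality, $I-\varepsilon I_\emptyset\notin\mathcal K$, and only monotonicity can fail. Thus there are $V_0\le V_1$ in $\mathcal S$ such that

$$d:=V_1(\emptyset)-V_0(\emptyset)>0,\qquad I(V_1)-I(V_0)<\varepsilon d.$$

After a clock change, both live on $(t,t']$.

Let $V$ be the sum of $\lceil nc/d\rceil$ copies of $V_0$ on disjoint mark intervals. Let $V'$ be the corresponding sum of copies of $V_1$. Take a common box $B_0$ within $(t,t']$, and put $E=\{N(B_0)=0\}$. Then $V+nc1_E\le V'$, so

$$I(V+nc1_E)-I(V)\le\varepsilon(nc+d).\tag{22}$$

*Step 3: a cyclic lottery.* Cut each mark interval of a grid for $V$ into $n$ equal parts, labelled $0,\dots,n-1$. Let $E_j$ be the event that $B_0$ contains a shock and its first shock has label $j$.

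Apply Lemma 1 to $Z=V$ and the partition $E_0,\dots,E_{n-1},E$. Denote the resulting map $G_{t'}^{n+1}\to G_t$ by $T(g_0,\dots,g_{n-1};g_*)$. It is invariant under cyclic permutations of its first $n$ arguments. Indeed, the arguments can be represented on marks outside $B_0$, and rotating the labels preserves $V$ and $E$.

For $0\le i\le n$, define

$$H_i=T\big((jg+1_{\{j<i\}}W)_{j=0}^{n-1};\ iw\big).$$

For $i<n$, monotonicity gives $H_{i+1}\succeq H_i$.

To compute $H_i+g$, add $g$ to every argument and rotate the first $n$ arguments by one place. The argument in place $0$ becomes $ng\preceq W$. The argument in place $j\ge1$ becomes $jg+1_{\{j<i+1\}}W$. The last argument is $iw+g\preceq(i+1)w$. Hence $H_{i+1}\succeq H_i+g$.

Each difference $H_{i+1}-H_i$ is therefore a candidate in (18). Summing over $i$ gives

$$n\,q_t(g)\le I(H_n)-I(H_0).$$

By (21), and because $nw\in\{nc,\,nc+ng\}$,

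$$H_0\succeq[V]-W,\qquad H_n\preceq[V+nc1_E]+2W.$$

Together with (22), this gives $n\,q_t(g)\le3I(W)+\varepsilon(nc+d)$. Letting $n\to\infty$ yields $q_t(g)\le(3+c)\varepsilon$. Since $\varepsilon$ is arbitrary, the lemma follows. □

For $I\in\mathcal K$ with $I(1)>0$, write $\ell_I(z)=\ell^I(z-)/I(1)$.

**Lemma 4** *For each $X\in\mathcal S$ there is a countable family of increasing uniform sequences in $\mathcal S$, with limits in $\mathcal S$, having the following property. Let $I$ lie on an extreme ray of $\mathcal K$ and be continuous along these sequences. Then either $I=0$, or $I(1)>0$, $\ell_I\in\mathcal L$ and $I(X)=I(1)\rho_{\ell_I}(X)$.*

*Proof.* Let $B=(a,b]\times J$ be a box of $X$, and let $J_1,\dots,J_d$ be the mark intervals of its grid. Write $N=N(B)$. Cut each time interval of the grid into $2^n$ equal slices, and enumerate all slices as $S_j=(s_{j-1},s_j]$. Put

$$M_n=\sum_j\big(N(S_j\times J)-1\big)^+,\qquad L_u=\sum_{i=1}^du_i\,N((a,b]\times J_i).$$

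Then $M_n\downarrow0$. The family consists of the following sequences in $n$, for $\theta\in\mathbb Q$, $u\in\mathbb Q^d$ and $C\in\mathbb N$:

$$X-\theta N-CM_n,\quad L_u-CM_n,\quad X-\frac Nn,\quad-\frac Nn,\quad C\min\{N,n\},\quad-C(N-n)^+.$$

Suppose $I(1)=0$. Then $I$ vanishes on bounded log-losses. The last two sequences, with $-CN\ge-C(N-n)^+-Cn$, give $I(\pm CN)=0$. Hence $I=0$ by (17).

Now normalize $I(1)=1$ and write $\ell=\ell_I$. The fourth sequence gives $\ell(0)=0$. Fix a rational $\varepsilon>0$ and put $k=\ell_\varepsilon$, so that

$$\ell^I(z-\varepsilon)\le k(z)\le\ell^I(z).$$

Let $X'$ be either $X$ or $X-3\varepsilon N$, and let $v$ and $U$ correspond to $(X',k)$.

The fixed-point construction shows that $v(t,\omega)$ depends on $\omega$ only through its cell sequence. By (4), it is uniformly Lipschitz in $t$. For large $n$, we can therefore choose a field $U_n^+$ with the following properties.

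- It takes values in a finite subset of $\varepsilon\mathbb Z$ that does not depend on $n$.
- It is constant on each $S_j\times J_i$, with a value determined by simple events known at $s_{j-1}$.
- It satisfies $U\le U_n^+\le U+2\varepsilon$ in each slice, up to and including the first shock of that slice.

Put $U_n^-=U_n^+-3\varepsilon$. On the region in the third property, $\ell^I(U_n^-)\le k(U)\le\ell^I(U_n^+)$. The rest of $B$ contains $M_n$ shocks and has measure at most $2^{-n}\nu(B)N$. Define the simple log-losses

$$\Gamma_n^\pm=\int_BU_n^\pm\,\mathrm dN-\int_B\ell^I(U_n^\pm)\,\mathrm d\nu.$$

By (14), there is an integer $C$, independent of $n$, such that for large $n$,

$$\Gamma_n^+-3\varepsilon N-CM_n\le X'-\rho_k^B(X')\le\Gamma_n^-+4\varepsilon N+CM_n.\tag{23}$$

On each element of a simple partition known at $s_{j-1}$, the contribution of slice $j$ to $\Gamma_n^\pm$ has the form

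$$X_{j,u}=\sum_i\big(u_iN(S_j\times J_i)-\ell^I(u_i)\nu(S_j\times J_i)\big).$$

Here $u$ ranges over a finite set $F\subset\mathbb Q^d$ independent of $n$. Lemma 3 gives $q_{s_{j-1}}(\pm[X_{j,u}])=0$. Removing the slices from last to first by (19), we obtain $I(\Gamma_n^-)=0$.

For $\Gamma_n^+-CM_n$, the contributions are $\tilde X_{j,u}=X_{j,u}-C(N(S_j\times J)-1)^+$. Since $\tilde X_{j,u}\le X_{j,u}$, subadditivity of $q$ gives

$$q_{s_{j-1}}(-[\tilde X_{j,u}])\le I(X_{j,u})-I(\tilde X_{j,u}).$$

The same removal of slices, followed by additivity over disjoint time intervals, yields

$$-I(\Gamma_n^+-CM_n)\le\sum_{u\in F}\big(I(L_u)-I(L_u-CM_n)\big)\longrightarrow0.$$

Use the right inequality in (23) with $X'=X$, and the left inequality with $X'=X-3\varepsilon N$. Letting $n\to\infty$ gives

$$I(X-4\varepsilon N)\le\rho^B_{\ell_\varepsilon}(X)\le\rho_\ell(X),\qquad I(X)\ge\rho^B_{\ell_\varepsilon}(X-3\varepsilon N).$$

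The first inequality and the third sequence give $I(X)\le\rho_\ell(X)$. In the second, replace $\ell_\varepsilon$ by the smaller function $\ell_{\varepsilon'}$ with $\varepsilon'\ge\varepsilon$. Letting $\varepsilon\to0$ and then $\varepsilon'\to0$ gives $I(X)\ge\rho_\ell(X)$. □

### *Proof of Theorem 1*

Sufficiency follows from Proposition 1, (16) and dominated convergence. Uniqueness and the statement on time consistency follow from Proposition 2.

For necessity, let $I_0(X)=\ln R(e^X)$. Choose constants $c_j>0$ such that

$$\kappa(I)=c_0I(1)+\sum_{j\ge1}c_j\big(\ell^I(j)-\ell^I(-j)\big)$$

satisfies $\kappa(I_0)\le1$. The map $\kappa:\mathcal K\to[0,\infty]$ is additive, positively homogeneous and lower semicontinuous. By (17), it vanishes only at $0$, and $\mathcal C=\{I\in\mathcal K:\kappa(I)\le1\}$ is a compact convex subset of $\mathbb R^{\mathcal S}$.

Every nonzero extreme point $I$ of $\mathcal C$ spans an extreme ray of $\mathcal K$. Indeed, $\kappa(I)=1$, and a decomposition $I=I_1+I_2$ into nonzero members of $\mathcal K$ expresses $I$ as a convex combination of the points $I_i/\kappa(I_i)$.

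We use the Choquet–Bishop–de Leeuw theorem [22, Section 4]. It states that each point of a compact convex set in a locally convex space is the barycenter of a probability measure vanishing on every Baire set that contains no extreme point. Let $\mu$ be such a measure for $I_0$.

Fix $X\in\mathcal S$. For each sequence $X_n\uparrow X_\infty$ in Lemma 4, Assumption 1 and monotone convergence give

$$\int\Big(I(X_\infty)-\lim_nI(X_n)\Big)\,\mu(\mathrm dI)=0.$$

The integrand is nonnegative. Hence $\mu$-almost every $I$ is continuous along all these sequences.

Consider those $I$ that have this continuity but violate

$$I(X)=I(1)\rho_{\ell_I}(X),$$

where the right side is read as $0$ if $I(1)=0$. They form a Baire set, since the conditions are measurable in countably many coordinates. By Lemma 4 this set contains no extreme point, so it is $\mu$-null.

Let $m$ be the image of $I(1)\mu(\mathrm dI)$ under $I\mapsto\ell_I$. It does not depend on $X$, and its mass is $I_0(1)=1$. It satisfies (7), because $I(1)|\ell_I(z)|\le\ell^I(j)-\ell^I(-j)$ for integers $j>|z|$. Integrating the last identity gives (9). □

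### *Proof of Theorem 2*

*(a) implies (b).* Let $m$ be given by Theorem 1. For a box $B_0$ before time $0$, put

$$\lambda=\nu(B_0),\qquad A=\{N(B_0)\ge1\},\qquad f_\ell(s)=\rho_\ell(s1_A),\qquad f=\int f_\ell\,m(\mathrm d\ell).$$

Each $f_\ell$ is nondecreasing and 1-Lipschitz, with $|f_\ell(s)|\le\lambda|\ell(s)|$.

For $k=\ell_\varepsilon-\ell_\varepsilon(0)$, equation (4) for $s1_A$ reduces to $u'=k(s-u)$ with $u(0)=0$, evaluated at time $\lambda$. Its solution is monotone. Letting $\varepsilon\to0$ gives

$$\ell(s-\theta)\le f_\ell(s)/\lambda\le\ell(s+\theta)\qquad\text{for every }\theta>|f_\ell(s)|.\tag{24}$$

If $f\equiv0$, then $f_\ell\equiv0$ for almost every $\ell$, and (24) shows that $m$ is the point mass at $\ell\equiv0$. Assume otherwise, with $\lambda$ chosen so small that $f(1)<1$.

The index is positively homogeneous and subadditive. Hence the functions

$$r\mapsto R(r1_A+1_{A^c})=e^{f(\ln r)},\qquad r\mapsto R(1_A+r1_{A^c})=re^{f(-\ln r)}$$

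are convex. They are nondecreasing and nonconstant, so both grow at least linearly. It follows that $f(s)=s^++o(|s|)$ as $|s|\to\infty$.

Since $f_\ell(s)\le s^+$, we obtain $\int|f_\ell(s)-s^+|\,m(\mathrm d\ell)=o(|s|)$. Approximation by finitely valued functions, using the Lipschitz property, now gives

$$\int\frac{f_\ell(n\chi(\ell))}{n}\,m(\mathrm d\ell)\longrightarrow\int\chi(\ell)^+\,m(\mathrm d\ell)\qquad\text{for every }\chi\in L^1(m).\tag{25}$$

Fix $z$, and let $B_n$ be a box after time $0$ with $\nu(B_n)=n$. Define

$$Q_n(a,b)=R\big(a1_Ae^{zN(B_n)}+b1_{A^c}\big),\qquad a,b>0.$$

Time consistency of each $\rho_\ell$ and (25) give

$$\frac1n\ln Q_n(e^{ns},1)\longrightarrow h(s):=\int(s+\ell(z))^+\,m(\mathrm d\ell).$$

On the other hand, $Q_n$ is monotone and sublinear. With $\alpha_n=Q_n(1,0+)$ and $\beta_n=Q_n(0+,1)$,

$$\max\{a\alpha_n,b\beta_n\}\le Q_n(a,b)\le a\alpha_n+b\beta_n.$$

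Passing to a subsequence shows that $h(s)=\max\{s+\alpha,\beta\}$ for some $\alpha,\beta\in[-\infty,\infty)$. Thus $h'(s)=m\{\ell(z)>-s\}$ takes only the values $0$ and $1$ for almost every $s$. Hence $\ell(z)$ is almost surely constant. Applying this to every rational $z$ shows that $m$ is a point mass, so $R=R_\Phi$.

Finally, let $\lambda\to0$. By (24), the convex functions $(R(r1_A+1_{A^c})-1)/\lambda$ converge to $\Phi(r)-1$ at every continuity point of $\Phi$. Left continuity then shows that $\Phi$ is convex.

*(b) and (c) are equivalent.* Given $\Phi$ as in (b), define

$$D(\phi)=\sup_{r>0}\{\phi(r-1)-\Phi(r)+1\}.\tag{26}$$

This is a divergence, and $\Phi(r)-1=\max_{\phi\ge0}\{\phi(r-1)-D(\phi)\}$. Conversely, the last formula turns any divergence into a function $\Phi$ as in (b). In both cases the maximum is attained at the right derivative $\Phi_+'(r)$, and $\ell(z)=\Phi(e^z)-1$ is locally Lipschitz.

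For any admissible $Y$, identities (1) and (14) with $k=\ell$ give

$$\mathbb E_\phi\big[e^{-\int_BD(\phi)\,\mathrm d\nu}Y\big]=R_\Phi(Y)\,\mathbb E_{\phi e^U}\Big[\exp\int_B\big(\phi(e^U-1)-D(\phi)-\ell(U)\big)\,\mathrm d\nu\Big].$$

The integrand is nonpositive. It vanishes for the bounded predictable field $\phi=\Phi_+'(e^U)$. Hence the right side of (10) equals $R_\Phi(Y)$.

*(b) and (c) imply (a).* Assumption 1, time consistency and the first equality in (11) follow from Proposition 1. Subadditivity follows from (10), which is a supremum of linear functionals.

If $D(1)=0$, taking $\phi=1$ gives $R\ge\mathbb E$. Conversely, if $R\ge\mathbb E$, testing on $r^{N(B)}$ gives $\Phi(r)\ge r$. Then $D(1)=0$ in (26). □

### *Proof of Proposition 3*

Write $N=N(B)$. From (4), $\rho_k^B(X+\varepsilon N)=\rho^B_{k(\cdot+\varepsilon)}(X)$. Since $\ell_\varepsilon\le\ell\le\ell_\varepsilon(\cdot+\varepsilon)$, Theorem 1 gives, for simple $X$,

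$$\int\rho^B_{\ell_\varepsilon}(X)\,m(\mathrm d\ell)\le I(X)\le\int\rho^B_{\ell_\varepsilon}(X+\varepsilon N)\,m(\mathrm d\ell).$$

These inequalities are preserved under pointwise limits of uniform sequences. The monotone class theorem, applied to the bounded increments in (2), extends them to every admissible $X$. Consequently,

$$I(X-\varepsilon N)\le\int\rho^B_{\ell_\varepsilon}(X)\,m(\mathrm d\ell)\le I(X).$$

Letting $\varepsilon\to0$ proves (9). In the subadditive case, the proof of Theorem 2 already establishes (10) for $R_\Phi$ on all admissible losses. □

### *Proof of Proposition 4*

Let $D^*(s)=\max_{\phi\ge0}\{\phi s-D(\phi)\}$. Rescaling (4) gives $p^{-1}\rho_k^B(pX)=\rho^B_{k(p\,\cdot)/p}(X)$. By Theorem 2, the Young function of $R_{p,D}$ is therefore $1+D^*(r^p-1)/p$.

The correspondence (26) shows that $\Phi$ has this form exactly when $r\mapsto\Phi(r^{1/p})$ is convex. Composition with the convex map $r\mapsto r^{p/p'}$ proves the assertion for $p'\le p$.

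For the Kullback–Leibler divergence, $D^*(s)=(e^{\psi s}-1)/\psi$, which gives (13). Then $\Phi'(1)=1$ and

$$1+\frac{r\Phi''(r)}{\Phi'(r)}=p+p\psi r^p.$$

The map $r\mapsto\Phi(r^{1/p'})$ is convex exactly when this expression is at least $p'$ for all $r>0$, that is, when $p'\le p$. Evaluating the expression at $r=1$ gives the formula for $\psi$. □

## References

[1] H. Yoshioka, M. Tsujimura, F. Aranishi, T. Tanaka, Environmental management and restoration under unified risk and uncertainty using robustified dynamic Orlicz risk, arXiv:2306.01998 (2023).

[2] F. Bellini, R.J.A. Laeven, E. Rosazza Gianin, Dynamic robust Orlicz premia and Haezendonck–Goovaerts risk measures, European J. Oper. Res. 291 (2021) 438–446.

[3] H. Yoshioka, M. Tsujimura, The robust Orlicz risk with an application to the green photovoltaic power generation, arXiv:2307.13879 (2023).

[4] H. Yoshioka, Y. Yoshioka, Assessing fluctuations of long-memory environmental variables based on the robustified dynamic Orlicz risk, arXiv:2312.02736 (2023).

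[5] C. Ma, An existence theorem of intertemporal recursive utility in the presence of Lévy jumps, J. Math. Econom. 34 (2000) 509–526.

[6] C. Skiadas, Smooth ambiguity aversion toward small risks and continuous-time recursive utility, J. Polit. Econ. 121 (2013) 775–792.

[7] J. Liu, J. Pan, T. Wang, An equilibrium model of rare-event premia and its implication for option smirks, Rev. Financ. Stud. 18 (2005) 131–164.

[8] G. Aubrun, I. Nechita, The multiplicative property characterizes $\ell_p$ and $L_p$ norms, Confluentes Math. 3 (2011) 637–647.

[9] X. Mu, L. Pomatto, P. Strack, O. Tamuz, Monotone additive statistics, Econometrica 92 (2024) 995–1031.

[10] M.J. Goovaerts, R. Kaas, R.J.A. Laeven, Q. Tang, A comonotonic image of independence for additive risk measures, Insurance Math. Econom. 35 (2004) 581–594.

[11] M. Kupper, W. Schachermayer, Representation results for law invariant time consistent functions, Math. Financ. Econ. 2 (2009) 189–210.

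[12] M. Aygün, F. Bellini, R.J.A. Laeven, Generalized Orlicz premia, arXiv:2507.09181 (2025).

[13] F. Coquet, Y. Hu, J. Mémin, S. Peng, Filtration-consistent nonlinear expectations and related $g$-expectations, Probab. Theory Related Fields 123 (2002) 1–27.

[14] M. Royer, Backward stochastic differential equations with jumps and related non-linear expectations, Stochastic Process. Appl. 116 (2006) 1358–1376.

[15] M. Ferrari, R.J.A. Laeven, E. Rosazza Gianin, M. Zullino, Characterization of BSDE-induced dynamic risk measures via acceptance sets, arXiv:2611.35922 (2026).

[16] M. Beiglböck, S.M. Pesenti, M. Sylvestre, Adapted law invariance and time-consistent dynamic risk measures, arXiv:2607.04392 (2026).

[17] V. Strassen, The asymptotic spectrum of tensors, J. Reine Angew. Math. 384 (1988) 102–152.

[18] T. Fritz, Resource convertibility and ordered commutative monoids, Math. Structures Comput. Sci. 27 (2017) 850–938.

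[19] R. Duan, Y. Feng, X. Li, M. Ying, Multiple-copy entanglement transformation and entanglement catalysis, Phys. Rev. A 71 (2005) 042319.

[20] P.J. Maenhout, Robust portfolio rules and asset pricing, Rev. Financ. Stud. 17 (2004) 951–983.

[21] O. Kallenberg, Random Measures, Theory and Applications, Springer, 2017.

[22] R.R. Phelps, Lectures on Choquet's Theorem, 2nd ed., Lecture Notes in Mathematics 1757, Springer, 2001.
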